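# Identification of Poisson Autoregressions from the Marginal Probability Generating Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the dynamics of a linear Poisson autoregression is contained in the law of one observation. Stretching the time axis leaves this law unchanged. We show that nothing else is lost if a single coefficient is not a rational combination of the others, whether the order is finite or infinite. For finite order the same holds with arbitrary ratios between the coefficients, outside a countable set of values of their sum. In both results the competing autoregression is unrestricted. For an open set of parameters of full measure, a model of order $p$ can be estimated at rate $\sqrt T$ from its histogram alone. We also prove that a known generating function test is consistent against every linear Poisson alternative, and that subsampling never causes aliasing.

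**AMS Subject Classification:** 62M10, 62E10, 62F12, 60J80

## 1. Introduction

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary series of counts whose law given the past is Poisson, with a mean that is linear in earlier observations. This class contains the INARCH and INGARCH models [2, 3] and the discrete time Hawkes process [4]. Hudecová, Hušková and Meintanis [1] test the INARCH(1) hypothesis through a functional equation for the marginal probability generating function (PGF) $g_Y(u)=\mathbb E[u^{Y_t}]$. Apart from two estimated parameters, their statistic uses only the histogram of the data. Yet in their simulations it detects INGARCH(1,1) alternatives, which differ from the null model only in their memory. Their consistency theorem concerns INAR innovations and does not explain this. We therefore ask whether *the law of a single observation determines the whole autoregression*.

For many familiar models it does not. The marginal law of a Gaussian autoregression has two parameters, whatever the order. That of a Poisson INAR(1) series is Poisson for every thinning probability. That of a moving average with i.i.d. noise is unchanged when the coefficients are permuted. This loss of information is a recognized limitation of tests based on stationary laws; see Martin et al. [5].

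For Poisson autoregressions, the identification results of Noh and Lee [6] and Douc et al. [7] start from the law of the entire process. Marginal cumulants and generating functions have been computed from the parameters by Weiß [8] and Kirchner [4], but we know of no treatment of the inverse problem. Related questions have been studied for linear systems observed without time labels [9], for finite Poisson branching networks with observed nodes [10], and for subsampled autoregressions with independent non-Gaussian errors [11, 12].

We give a positive answer under either of two explicit arithmetic conditions. The main difficulty is that $\log g_Y$ is an infinite sum of iterated exponentials, to which linear independence theorems for finite sums do not apply. We overcome it by recovering joint laws from the marginal one, moving into the past one step at a time. Two classical devices enter: a Poisson mixture determines its mixing law [13], and a lattice distribution can be read from an irrational projection. Fefferman [14] also combined analytic continuation with irrationality conditions, in order to reconstruct finite neural networks.

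Section 2 states the problem, and Section 3 computes the generating functions we need. The identification theorems are in Section 4. Section 5 deals with estimation and testing, and Section 6 with subsampled series. The longer proofs are collected in the Appendix.

## 2. The model

With $\mathcal I_t=\sigma\{Y_s,\ s\le t\}$, we consider

$$
Y_t\mid \mathcal I_{t-1}\sim \mathsf{Po}(\lambda_t),\qquad \lambda_t=\mu+\sum_{k\ge1}a_kY_{t-k}. \tag{1}
$$

Here $\mu>0$, and the *kernel* $a$ satisfies $a_k\ge0$ and $A=\sum_k a_k<1$. We put $a_0=0$ and $a(z)=\sum_k a_kz^k$.

We always use the stationary version constructed in [4, Theorem 1]. At each time $\mathsf{Po}(\mu)$ immigrants arrive, and each individual has $\mathsf{Po}(a_k)$ children $k$ steps later, all independently. The series is a factor of an i.i.d. sequence, hence ergodic. Its finite dimensional moment generating functions are finite near the origin [4, Theorem 2].

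Let $h_0=1$ and $h_k=\sum_{i<k}a_{k-i}h_i$, so that $\sum_k h_k=1/(1-A)$. By [4, Propositions 1 and 2], the mean is $\mu/(1-A)$ and

$$
\gamma(j)=\operatorname{Cov}(Y_0,Y_j)=\frac{\mu}{1-A}\sum_{k\ge0}h_kh_{k+j},\qquad j\ge0. \tag{2}
$$

Replacing $a(z)$ by $a(z^m)$ produces $m$ independent interlaced copies of the series, so it preserves the marginal law. We call two kernels *equivalent*, written $a\simeq b$, if $a(z^{m'})=b(z^m)$ for some positive integers $m,m'$. Each nonzero kernel is equivalent to exactly one *reduced* kernel, whose support has greatest common divisor 1. In particular, equivalent kernels with $a_1,b_1>0$ are equal.

We say that $a$ is *identified* if, for all $\mu,\mu'>0$ and every kernel $b$, equality of the marginal laws under $(\mu,a)$ and $(\mu',b)$ implies $\mu'=\mu$ and $b\simeq a$. No restriction is placed on the order or the coefficients of $b$.

## 3. Computations

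Let $u_0,u_1,\dots\in[0,1]$, with $u_k=1$ for large $k$. Conditioning on the children of an individual born at time $-k$ gives, as in [4, Theorem 2],

$$
\mathbb E\prod_{k\ge0}u_k^{Y_{-k}}=\exp\Big(-\mu\sum_{k\ge0}v_k\Big),\qquad v_k=1-u_ke^{-\phi_k},\qquad \phi_k=\sum_{0\le i<k}a_{k-i}v_i. \tag{3}
$$

It is convenient to prescribe some of the $v_k$ directly. Fix a step $m\ge1$ and a vector $\mathbf s=(s_0,\dots,s_n)\in[0,\infty)^{n+1}$. Set $v_{lm}=s_l$ for $0\le l\le n$, and $v_k=1-e^{-\phi_k}$ for all other $k$. Define

$$
V_n(\mathbf s)=\sum_{k\ge0}v_k,\qquad R_n(\mathbf s)=\phi_{(n+1)m}.
$$

Since $1-e^{-x}\le x$, we have $V_n(\mathbf s)\le\sum_l s_l/(1-A)$. The function $R_n$ is nonnegative and extends to an entire function. The function $V=V_0$ does not depend on $m$, and

$$
g_Y(1-s)=\mathbb E e^{-s\lambda_0}=e^{-\mu V(s)},\qquad 0\le s\le1. \tag{4}
$$

Let $\Gamma_a$ be the countable additive semigroup generated by $0$ and the $a_k$.

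**Lemma 3.1.** *Fix $m,n$ and $s_0,\dots,s_{n-1}$. There are a constant $C\ge0$ and a measure $\nu$ on $\Gamma_a\setminus\{0\}$ with the following properties.*

*(a) For $s_n\ge0$,*
$$V_n(\mathbf s)=C+s_n+\int(1-e^{-s_nx})\,\nu(dx).$$

*(b) Let $\psi:\Gamma_a\to\mathbb N_0$ be additive, with $\psi(a_m)=1$ and $\psi(a_k)=0$ for $k\ne m$. Then for $z\in(0,1]$,*
$$V_{n+1}\big(\mathbf s,\,1-ze^{-R_n(\mathbf s)}\big)=C+s_n+\int\big(1-z^{\psi(x)}e^{-s_nx}\big)\,\nu(dx).$$

*(c) For $n=0$, the measure $\nu=\nu_a$ has an atom at every positive $a_k$. Moreover, $\int\psi\,d\nu_a=\sum_k\psi(a_k)/(1-A)$ for every additive $\psi:\Gamma_a\to[0,\infty)$.*

See the Appendix for the proof.

By (a), $V_n$ is a Bernstein function of $s_n$. It is therefore continuous on $[0,\infty)$, analytic on $(0,\infty)$, and determines $C$ and $\nu$ uniquely [15, Chapter 3]. Dominated convergence gives

$$
V_n(\mathbf s)/s_n\to1,\qquad s_n\to\infty. \tag{5}
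$$

Suppose now that $(\mu,a)$ and $(\mu',b)$ have the same marginal law. By (4) and analyticity, $\mu V^a=\mu'V^b$ on $[0,\infty)$. Then (5) and Lemma 3.1(c), with $\psi(x)=x$ for the last identity, yield

$$
\mu=\mu',\qquad V^a=V^b,\qquad \nu_a=\nu_b,\qquad \Gamma_a=\Gamma_b,\qquad \sum_k b_k=A. \tag{6}
$$

These relations restrict the values of the coefficients. It remains to find their multiplicities and their lags.

## 4. Identification results

### 4.1. Kernels of arbitrary order

Our first assumption concerns only one coefficient.

**(A.1)** For some $m$, the number $a_m$ is not a finite rational linear combination of the $a_k$, $k\ne m$.

**Theorem 4.1.** *Every kernel satisfying (A.1) is identified.*

The proof is given in the Appendix.

**Remark 4.2.** The other coefficients may be infinite in number, and may have arbitrary ties, gaps and rational relations. Once they are fixed, (A.1) excludes only countably many values of $a_m$. The assumption holds for the INGARCH(1,1) kernel $a_k=\theta_2\delta^{k-1}$ when $\theta_2>0$ and $\delta$ is transcendental. It also holds for $a_k=ck^{-r}$, $c>0$, for all but countably many $r>1$, because each finite relation $1=\sum_{k\ge2}q_kk^{-r}$ has finitely many real solutions.

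### 4.2. Kernels of finite order

Assumption (A.1) fails for equal weights, for linearly decreasing integer weights, and whenever two or more nonzero coefficients all have rational ratios. For a nonzero kernel of finite order $p$, a different argument allows arbitrary ratios.

**(A.2)** The sum $A$ is transcendental over the field $\mathbb Q(a_1/A,\dots,a_p/A)$.

**Theorem 4.3.** *Every kernel of finite order satisfying (A.2) is identified. Consequently, for every probability vector $(\alpha_1,\dots,\alpha_p)$, the kernel $A\alpha$ is identified for all but countably many $A\in(0,1)$.*

This theorem too is proved in the Appendix.

**Remark 4.4.** We do not know whether every kernel is identified, and we know of no counterexample. For instance, kernels with several nonzero coefficients, all of them rational, satisfy neither assumption. Theorem 5.1 shows, however, that within a fixed order identification holds on an open dense set, and hence at a dense set of rational points.

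## 5. Estimation and testing

Let $\Theta_p$ be the set of parameters $\vartheta=(\mu,a_1,\dots,a_p)^\top$ of the models (1) of order at most $p$. Write $g(u;\vartheta)$ for the marginal PGF. Let $\Theta_p^*$ consist of those $\vartheta$ whose coefficients $a_1,\dots,a_p$ are positive and distinct, and whose marginal law is shared by no other point of $\Theta_p$.

Take a weight $w\ge0$ with $0<\int_0^1w(u)\,du<\infty$, and put $\widehat g_T(u)=T^{-1}\sum_{t=1}^Tu^{Y_t}$. Let $\widehat\vartheta_T$ be a measurable minimizer of

$$
\int_0^1\big(\widehat g_T(u)-g(u;\vartheta)\big)^2w(u)\,du
$$

over a compact set $\mathcal C\subset\Theta_p$. This estimator is unchanged if the observations are shuffled. With $\dot g$ the gradient of $g$ in $\vartheta$ at the true value $\vartheta_0$, define

$$
\mathbf J=\int_0^1\dot g\,\dot g^\top w\,du,\qquad \ell(y)=\int_0^1u^y\dot g\,w\,du,\qquad \boldsymbol\Sigma=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\ell(Y_0),\ell(Y_j)\big).
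$$

**Theorem 5.1.** *The set $\Theta_p^*$ is open and has full Lebesgue measure in $\Theta_p$. If $\vartheta_0\in\Theta_p^*$ is interior to $\mathcal C$, then $\mathbf J$ is nonsingular, $\widehat\vartheta_T\to\vartheta_0$ almost surely, and*
$$\sqrt T(\widehat\vartheta_T-\vartheta_0)\xrightarrow{d}N\big(0,\mathbf J^{-1}\boldsymbol\Sigma\mathbf J^{-1}\big).$$

The proof is in the Appendix. Thus losing the time labels does not slow the rate of estimation. We make no claim about efficiency.

We now return to the INARCH(1) statistic of [1],

$$
S_T=T\int_0^1\Big(\widehat g_T(u)-e^{\widehat\theta_1(u-1)}\,\widehat g_T\big(e^{\widehat\theta_2(u-1)}\big)\Big)^2w(u)\,du,
$$

where $\widehat\theta_1,\widehat\theta_2$ are the conditional least squares estimators. The next result needs no arithmetic assumption.

**Corollary 5.2.** *Let (1) hold with $a_k>0$ for some $k\ge2$. Then $S_T/T$ converges almost surely to a positive constant. Hence the test is consistent whenever its critical values are $o_P(T)$.*

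*Proof.* By ergodicity and (2), the estimators converge to $\theta_2=\gamma(1)/\gamma(0)\in[0,1)$ and $\theta_1=(1-\theta_2)\mathbb EY_0>0$. Also $\widehat g_T\to g_Y$ uniformly on some interval $[0,1+\varepsilon]$. So $S_T/T$ converges to the corresponding population integral.

If this integral vanishes, analyticity gives $g_Y(u)=e^{\theta_1(u-1)}g_Y(e^{\theta_2(u-1)})$ on $[0,1]$. Iterating, we find that $g_Y$ is the PGF (4) for the intercept $\theta_1$ and the kernel $(\theta_2,0,\dots)$. By (6), $\theta_2=A>0$, so this kernel satisfies (A.1). By Theorem 4.1, $a$ has a single nonzero coefficient, necessarily at a lag $k\ge2$. Then $\gamma(1)=0$, which contradicts $\theta_2>0$. ∎

## 6. Extension to subsampled series

When every $m$-th observation is available in its correct order, no assumption on the kernel is needed.

**Theorem 6.1.** *Let $Y$ and $Y'$ follow (1) with parameters $(\mu,a)$ and $(\mu',b)$. If $\{Y_{mt}\}$ and $\{Y'_{m't}\}$ have the same law, then $\mu=\mu'$ and $a(z^{m'})=b(z^m)$. In particular, $a=b$ if $m=m'$. If both kernels are reduced, then $m=m'$ and $a=b$.*

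Thus there is no aliasing at any sampling step, even one far longer than the order of the model.

## Appendix A. Proofs

*Proof of Lemma 3.1.* Write $\mathsf D_x$ for the unit mass at $x$ and $\exp_*$ for the convolution exponential. For $k>nm$ put $c_k=\sum_{i<nm}a_{k-i}v_i$, which does not depend on $s_n$. Define sub-probability measures on $\Gamma_a$ recursively by

$$
\pi_k=e^{-c_k}\,\mathsf D_{a_{k-nm}}*\exp_*\Big\{\sum_{nm<i<k}a_{k-i}(\pi_i-\mathsf D_0)\Big\}.
$$

If $\chi:\Gamma_a\to(0,1]$ satisfies $\chi(x+y)=\chi(x)\chi(y)$, then the numbers $q_k=1-\int\chi\,d\pi_k$ obey

$$
1-q_k=\chi(a_{k-nm})\exp\Big(-c_k-\sum_{nm<i<k}a_{k-i}q_i\Big).
$$

For $\chi(x)=e^{-s_nx}$ this is the recursion for $v_k$. For $\chi(x)=z^{\psi(x)}e^{-s_nx}$ it is the same recursion with an extra factor $z$ at $k=(n+1)m$. Summing over $k$ proves (a) and (b), with

$$
\nu=\sum_{k>nm}\pi_k\big|_{(0,\infty)},\qquad C=\sum_{i<nm}v_i+\sum_{k>nm}\big(1-\pi_k(\Gamma_a)\big).
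$$

For $n=0$, the measure $\pi_k$ is a compound Poisson law shifted by $a_k$, so it has an atom at $a_k$. The means $M_k=\int\psi\,d\pi_k$ satisfy $M_k=\psi(a_k)+\sum_{0<i<k}a_{k-i}M_i$. Hence $M_k=\sum_{j\le k}h_{k-j}\psi(a_j)$, and summation gives (c). ∎

The next lemma uses Borel's theorem in the following form [16, Theorem 1.51]. Let $f_1,\dots,f_r$ be entire functions whose pairwise differences are nonconstant. If $\sum_i Q_ie^{f_i}\equiv0$ with polynomials $Q_i$, then every $Q_i$ is zero.

**Lemma A.1.** *Form $R_n^a$ with step $m$ and $R_n^b$ with step $m'$. If $R_n^a=R_n^b$ for all $n$, then $a(z^{m'})=b(z^m)$.*

*Proof.* Stretching a kernel and its step by the same factor does not change $R_n$. We may therefore assume $m=m'$, and must prove $a=b$. For $c\in\{a,b\}$ and $k\ge0$ define

$$
\phi^c_k(s)=c_ks+\sum_{0<i<k,\ m\nmid i}c_{k-i}\big(1-e^{-\phi^c_i(s)}\big),\qquad
P^c_k(y)=yc_k+y\sum_{0<i<k,\ m\nmid i}c_{k-i}P^c_i(y).
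$$

Each $\phi_k^c$ is entire and vanishes at $0$. Also $\phi^c_{(n+1)m}(s)=R^c_n(s,0,\dots,0)$.

We claim that $\phi^c_k=\phi^d_l$ implies $P^c_k=P^d_l$, for $c,d\in\{a,b\}$. We use induction on $\max(k,l)$, noting that $\phi^c_0=0$ and $P^c_0=0$. In the sums defining $\phi^c_k$ and $\phi^d_l$, group the indices $i$ according to the function $f=\phi_i$. Distinct such functions have a nonconstant difference, since they all vanish at $0$. By Borel's theorem, $c_k=d_l$, and each $f\ne0$ has the same total weight in both sums. By the induction hypothesis, $P_i$ depends only on $f$ and is zero when $f=0$. The claim follows.

Thus $P^a_{lm}=P^b_{lm}$ for all $l$. The polynomial $P^c_k$ is the sum of $y^r\prod_jc_{i_j-i_{j-1}}$ over the chains $0=i_0<\dots<i_r=k$, $r\ge1$, that have no interior point divisible by $m$. An arbitrary chain from $0$ to $lm$ splits uniquely at the multiples of $m$ that it visits. Hence $z^{lm}$ has the same coefficient in $a(z)^r$ and in $b(z)^r$, for all $l$ and $r$. Equivalently,

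$$
\sum_{\omega^m=1}a(\omega z)^r=\sum_{\omega^m=1}b(\omega z)^r,\qquad r\ge1,\quad |z|<1.
$$

Newton's identities give $\prod_\omega\big(b(z)-a(\omega z)\big)=0$ on the unit disc. One factor vanishes identically, so $b_k=\omega^ka_k$ for a fixed $\omega$. Taking absolute values gives $b=a$. ∎

*Proof of Theorem 4.1.* Let $b$ be a competing kernel, so that (6) holds. By (A.1), there is a $\mathbb Q$-linear map $\psi$ on the rational span of the coefficients with $\psi(a_m)=1$ and $\psi(a_k)=0$ for $k\ne m$. It maps $\Gamma_a=\Gamma_b$ into $\mathbb N_0$. Lemma 3.1(c) and (6) give $\sum_k\psi(b_k)=1$. Hence $\psi(b_{m'})=1$ for exactly one lag $m'$, and $\psi(b_k)=0$ for all other lags.

Use the step $m$ for $a$ and the step $m'$ for $b$. Suppose that $V^a_n=V^b_n$, which is true for $n=0$. Then, for fixed $s_0,\dots,s_{n-1}$, both models have the same $C$ and $\nu$. By Lemma 3.1(b),

$$
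V^a_{n+1}\big(\mathbf s,1-ze^{-R^a_n(\mathbf s)}\big)=V^b_{n+1}\big(\mathbf s,1-ze^{-R^b_n(\mathbf s)}\big),\qquad 0<z<1. \tag{7}
$$

Both sides are analytic on $z<1$, so (7) holds on that whole half-line. Divide by $-z$ and let $z\to-\infty$. By (5), we obtain $R^a_n(\mathbf s)=R^b_n(\mathbf s)$. Now (7) and analyticity in the last argument give $V^a_{n+1}=V^b_{n+1}$.

By induction, $R^a_n=R^b_n$ for all $n$. Lemma A.1 shows that $a\simeq b$. ∎

*Proof of Theorem 4.3.* Let $b$ be a competing kernel. By (6), its positive coefficients lie in $\Gamma_a$. They are thus bounded away from zero, and $b$ has finite order. We may assume that both kernels are reduced and have order at most $p$. Put $\alpha=a/A$ and $\beta=b/A$. Both sequences sum to 1, and their entries lie in the field $\mathbb F$ of (A.2).

For $\tau\in(0,1)$, let $Y$ and $Y'$ have parameters $(1,\tau\alpha)$ and $(1,\tau\beta)$. By (6), their marginal laws agree at $\tau=A$.

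**Step 1: passing to all $\tau$.** Take $N\ge p$ and consider the Markov chain $(Y_t,\dots,Y_{t-N+1})$. Its transition operator preserves the polynomials of degree at most $n$, and its matrix on this space has entries in $\mathbb F[\tau]$. This matrix is block triangular by degree. The block of degree $j\ge1$ is the $j$-th symmetric power of the companion matrix of $\tau\alpha$, so its spectral radius is below 1. By Cramer's rule, every stationary mixed moment belongs to $\mathbb F(\tau)$. The same is true for $Y'$.

Since $A$ is transcendental over $\mathbb F$, the marginal moments of $Y$ and $Y'$ agree for every $\tau$. Hence so do the marginal laws and, by (4), the laws of the intensities.

For a finitely supported real sequence $x=(x_k)_{k\ge1}$, write $x\cdot Y=\sum_kx_kY_{-k}$. Call a pair $(x,x')$ *matched* if $x\cdot Y$ and $x'\cdot Y'$ have the same law for all $\tau\in(0,1)$. We have shown that $(\alpha,\beta)$ is matched.

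These laws are determined by their moments, which are rational in $\tau$ and polynomial in $(x,x')$. It therefore suffices to check matching for small $\tau$. For the same reason, a finite dimensional space of pairs is matched as soon as a nonempty open subset of it is.

**Step 2: producing new matched pairs.** Let $(x,x')$ be matched, and suppose that the largest entry $c$ of the two sequences is positive. Define a set $K$ recursively: $k\in K$ if $x_k=c$ and $\alpha_{k-i}=0$ for every earlier $i\in K$. Put $d=\alpha*\mathbf 1_K$. Define $K'$ and $d'$ in the same way from $x'$ and $\beta$.

*Claim. We have $|K|=|K'|\ge1$, and $(x+rd,\,x'+rd')$ is matched for every real $r$.*

Choose $N$ so that $x,x',d,d'$ vanish beyond $N$. For $\mathbf y\in\mathbb C^N$ and $\tau\in\mathbb C$, set $y_k=\tau$ for $k>N$, and define

$$
q_k=y_k\exp\Big(\sum_{0<i<k}\alpha_{k-i}q_i\Big)-\tau,\qquad F(\mathbf y,\tau)=\sum_{k\ge1}q_k.
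$$

Define $F'$ likewise from $\beta$. Given $M\ge1$, the numbers $q_1,\dots,q_N$ are uniformly bounded when $|y_1|,\dots,|y_N|<M$ and $|\tau|<1$. If $|\tau|$ is below some $\tau_M<1$, then also $|q_k|\le\frac12\max_{k-p\le i<k}|q_i|$ for $k>N$. So $F$ and $F'$ are holomorphic on this polydisc. For $0<\tau<\tau_M$, formula (3) with $q_k=-\tau v_k$ gives

$$
\mathbb E\prod_{k=1}^Nu_k^{Y_{-k}}=\exp\{F(\tau\mathbf u,\tau)/\tau\}. \tag{8}
$$

This holds first for $\mathbf u\in[0,1]^N$ and then, by Taylor expansion, whenever all $|u_k|<M/\tau$.

For $y\in\mathbb R$ and $\varepsilon,\zeta\in(0,1)$, substitute

$$
\tau=y\varepsilon^c,\qquad y_k=\tau\,\varepsilon^{-x_k}(\zeta e^{-y})^{d_k}, \tag{9}
$$

and use $x',d'$ in the same way for $F'$. Put $f_k=q_k-y\mathbf 1_K(k)$ and $\omega_k=\varepsilon^{c-x_k}\zeta^{d_k}$. The factors $e^{\pm yd_k}$ cancel, leaving

$$
f_k=y\,\omega_k\Big\{\exp\Big(\sum_{0<i<k}\alpha_{k-i}f_i\Big)-1\Big\}+y\big(\omega_k-\mathbf 1_K(k)-\varepsilon^c\big). \tag{10}
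$$

By the definition of $K$, the monomial $\omega_k$ equals 1 exactly when $k\in K$. So the last bracket in (10) has no constant term, and it vanishes for $k>N$. Consequently each $f_k$ is a series $\sum P_{\xi\eta}(y)\varepsilon^\xi\zeta^\eta$ with polynomial coefficients and no constant term. The exponents $\xi,\eta$ range over a fixed locally finite subset of $[0,\infty)$. The lowest power of $\varepsilon$ in $f_k$ tends to infinity with $k$, so $\sum_kf_k$ has polynomial coefficients too.

We next bound these series. Let $c_0$ be the least positive number among $c$, $c-x_k+d_k$ and $c-x'_k+d'_k$. Put $L=2+|y|$ and $\rho=L^{-3N/c_0}$, and use the submultiplicative norm $\sum|P_{\xi\eta}(y)|\rho^{\xi+\eta}$. As long as the earlier norms are at most 1, (10) gives

$$
\|f_k\|\le2L\Big(\max_{i<k}\|f_i\|+L^{-3N}\Big)\quad(k\le N),\qquad
\|f_k\|\le\tfrac12\max_{k-p\le i<k}\|f_i\|\quad(k>N).
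$$

By induction, $\|f_k\|\le(4L)^kL^{-3N}\le1$ for $k\le N$, and $\sum_k\|f_k\|\le N+p$. Thus, for $\varepsilon,\zeta\le\rho$,

$$
F-F'=\sum_{\xi,\eta}Q_{\xi\eta}(y)\,\varepsilon^\xi\zeta^\eta,\qquad
\sum_{(\xi,\eta)\ne(0,0)}|Q_{\xi\eta}(y)|\,\rho^{\xi+\eta}\le2(N+p), \tag{11}
$$

where the $Q_{\xi\eta}$ are polynomials and $Q_{00}(y)=(|K|-|K'|)y$.

Take $y$ so negative that $e^y\le\rho$, and choose $\zeta=e^y$ and $M>|y|+1$. Then (9) reduces to $y_k=\tau\varepsilon^{-x_k}$. For these arguments and fixed $\varepsilon$, the difference $F-F'$ is holomorphic on the disc $|\tau|<\min(\tau_M,M\varepsilon^c)$. It vanishes for positive $\tau$, by (8) and the matching of $(x,x')$. It therefore vanishes at the negative value $\tau=y\varepsilon^c$, for all small $\varepsilon$. Comparing powers of $\varepsilon$ in (11), we get

$$
\sum_\eta Q_{\xi\eta}(y)e^{\eta y}=0
$$

for every $\xi$ and all sufficiently negative $y$.

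Suppose that, for some $\xi$, there is a least $\eta$ with $Q_{\xi\eta}\not\equiv0$. Let $\eta'>\eta$ be the next possible exponent. Then (11) gives

$$
|Q_{\xi\eta}(y)|\le2(N+p)\,\rho^{-\xi-\eta'}e^{(\eta'-\eta)y}\to0,\qquad y\to-\infty.
$$

This is impossible for a nonzero polynomial. So all the $Q_{\xi\eta}$ vanish. In particular $|K|=|K'|$. This number is positive, because $c$ is attained in at least one of $x,x'$, and the first index attaining it belongs to the corresponding set.

We now know that $F=F'$ under (9) whenever $|y|\le1$ and $\varepsilon,\zeta\le3^{-3N/c_0}$. Write $\varepsilon=e^{-\sigma}$ and $\zeta=e^{y+r}$, so that $y_k=\tau e^{\sigma x_k+rd_k}$. Let $(\sigma,r)$ range over a bounded open set on which $\sigma$ and $-r$ are large. By (8), for all small $\tau>0$ the vectors $(x\cdot Y,\,d\cdot Y)$ and $(x'\cdot Y',\,d'\cdot Y')$ have the same finite moment generating function on this set. They therefore have the same law, which proves the Claim.

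**Step 3: recovering the lags.** Put $K_0=K_0'=\{0\}$. Suppose that finite nonempty sets $K_j,K_j'$ have been constructed for $j\le n$, and that the span $\mathcal L_n$ of the pairs

$$
D_j=(\alpha*\mathbf 1_{K_j},\ \beta*\mathbf 1_{K'_j}),\qquad j\le n,
$$

is matched. By Step 1, this holds for $n=0$.

A pair in $\mathcal L_n$ close to $D_n$ has a positive maximum, attained only where $D_n$ is positive. Outside finitely many proper subspaces, the set of maximizing entries is locally constant. So there is a nonempty open set $O\subset\mathcal L_n$ near $D_n$ on which the Claim yields the same sets $K_{n+1},K'_{n+1}$. The set $O+\mathbb RD_{n+1}$ is matched and open in $\mathcal L_{n+1}$, so $\mathcal L_{n+1}$ is matched. By construction, $k_n=\min K_n$ and $k_n'=\min K_n'$ are strictly increasing.

Fix $\tau$. Equating the covariances of the linear forms given by $D_0$ and $D_n$, we obtain

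$$
\sum_{i\in K_n}\sum_{j,l}\alpha_j\alpha_l\,\gamma(i+l-j)=\sum_{i\in K'_n}\sum_{j,l}\beta_j\beta_l\,\gamma'(i+l-j). \tag{12}
$$

Let $z,z'>1$ solve $\tau\alpha(z)=\tau\beta(z')=1$. By the Yule–Walker equations, $z^i\gamma(i)$ is a weighted average of its $p$ predecessors for $i\ge1$. It is positive for large $i$, by (2) and because $\alpha$ is reduced. So it eventually stays between two positive constants.

The two sides of (12) are thus of exact order $z^{-k_n}$ and $(z')^{-k'_n}$. It follows that $k'_n/k_n\to\kappa=\log z/\log z'$. The sets $K_n,K'_n$ do not depend on $\tau$, so neither does $\kappa$. Letting $\tau$ vary, we get $\alpha(u^\kappa)=\beta(u)$ for all $u>1$. Comparing exponents shows that $\kappa$ is rational and $a\simeq b$.

The last assertion of the theorem holds because a countable field has a countable algebraic closure. ∎

*Proof of Theorem 5.1.* Write $\partial_j=\partial/\partial a_j$, and let $v_k$ be the terms of $V$, with $v_k=0$ for $k<0$. For $k\ge1$,

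$$
\partial_jv_k=(1-v_k)\Big(v_{k-j}+\sum_{0<i<k}a_{k-i}\,\partial_jv_i\Big). \tag{13}
$$

We have $v_k\le sh_k$, $0\le\partial_jv_k\le s(h*h)_{k-j}$ and $h_k\le A^{k/p}$. Hence $g(u;\vartheta)$ is continuously differentiable in $\vartheta$, uniformly in $u\in[0,1]$.

We first show that $\mathbf J$ is nonsingular whenever the $a_j$ are positive and distinct. Consider the series $\sum_{x\in\Gamma_a}c_xe^{-sx}$ with finite norm $\sum|c_x|$. By the proof of Lemma 3.1, $1-v_k$ is such a series for $k\ge1$. It has nonnegative coefficients, norm 1 and lowest exponent $a_k$. Moreover, $\sum_{k\ge1}\|v_k\|=2\nu_a(0,\infty)<\infty$, because $\nu_a$ has a finite first moment and no mass near $0$.

Split the solution of (13) into the part driven by $v_0=s$ and the part driven by the other $v_{k-j}$. Since $A<1$, summation over $k$ gives

$$
\partial_jV=s\,\Xi_j+H_j,
$$

where $\Xi_j$ and $H_j$ have finite norm. The series $\Xi_j$ is $1-v_j$ times a series with nonnegative coefficients and positive constant term. Its lowest exponent is therefore $a_j$.

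Let $\mathbf J\boldsymbol\delta=0$. Then $\delta_0V+\mu\sum_j\delta_j\partial_jV$ vanishes on a set of positive measure, and hence for all $s>0$. This identity has the form

$$
s\Big(\delta_0+\mu\sum_j\delta_j\Xi_j\Big)+H=0,
$$

with $H$ of finite norm. As $\Gamma_a$ is locally finite, inspecting the lowest exponent for $s\to\infty$ shows that the bracket vanishes. The series $1,\Xi_1,\dots,\Xi_p$ have distinct lowest exponents, so $\boldsymbol\delta=0$. In particular, $\vartheta\mapsto g(\cdot;\vartheta)$ is injective near any such point.

Almost every $\vartheta$ has positive, rationally independent coefficients. No other kernel of order at most $p$ is then equivalent to $a$, so Theorem 4.1 places $\vartheta$ in $\Theta_p^*$.

To prove openness, let $\vartheta_n\to\vartheta\in\Theta_p^*$, and suppose that $\vartheta'_n\ne\vartheta_n$ has the same marginal law as $\vartheta_n$. By (6), they share $\mu$ and $A$, so a subsequence of $\vartheta'_n$ converges in $\Theta_p$. Its limit has the marginal law of $\vartheta$ and therefore equals $\vartheta$. This contradicts local injectivity.

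It remains to treat the estimator. By ergodicity, the criterion converges almost surely, uniformly on $\mathcal C$. The limit is continuous and, by analyticity in $u$, vanishes only at $\vartheta_0$. This gives strong consistency.

Families founded up to time $0$ contribute to some $Y_t$, $t\ge n$, with probability at most $\mu\sum_{k\ge n}(k-n+1)h_k$. Later families are independent of $\mathcal I_0$. So the series is strongly mixing at a geometric rate, and $\|\widehat g_T-g_Y\|_{L^2(w)}=O_P(T^{-1/2})$. The first order condition now yields

$$
\big(\mathbf J+o_P(1)\big)\sqrt T(\widehat\vartheta_T-\vartheta_0)=\frac1{\sqrt T}\sum_{t=1}^T\big(\ell(Y_t)-\mathbb E\ell(Y_0)\big)+o_P(1).
$$

The central limit theorem for bounded stationary sequences with summable strong mixing coefficients [17] completes the proof. ∎

*Proof of Theorem 6.1.* The marginal laws agree, so $\mu=\mu'$ by (6). By (3),

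$$
\mathbb E\prod_{l=0}^nu_l^{Y_{-lm}}=e^{-\mu V^a_n(\mathbf s)},\qquad s_0=1-u_0,\qquad s_l=1-u_le^{-R^a_{l-1}(s_0,\dots,s_{l-1})},
$$

and similarly for $b$ with step $m'$.

Suppose that $R^a_l=R^b_l$ for all $l<n$. Then $\mathbf s$ is the same in both models, and it ranges over a nonempty open set as $\mathbf u$ ranges over $(0,1)^{n+1}$. Adding one more observation, with $u_{n+1}=z$, gives (7) on this set. Letting $z\to-\infty$ as before shows that $R^a_n=R^b_n$ there. Both functions are entire, so they agree everywhere. Induction and Lemma A.1 finish the proof. ∎
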